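# Streaming Quantiles with a Prescribed Error Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile sketches are usually built to give additive or relative error at every rank. Applications often need only certain ranks, each with its own accuracy. We determine the cost of every such list of requirements. For randomized comparison-based algorithms making one pass over $n$ items, the optimal number of stored items is, up to an absolute constant, the value of an explicit concave program.

A single rank $r$ with relative error $\varepsilon$ costs $\Theta(\min\{\varepsilon^{-1}\sqrt{\log(n/r)},\varepsilon^{-2},r\})$ items. Thus the square root of a logarithm in the buffer size of ReqSketch is unavoidable for one tail quantile. We show that the factor $\sqrt{\log(1/\delta)}$ in that buffer size is unavoidable too. Costs do not add: $q$ separated ranks in the far tail cost $\Theta(\varepsilon^{-1}\sqrt{q\log n})$ together. The optimal bounds for additive and relative error, at constant failure probability and known $n$, are special cases.

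## 1 Introduction

A quantile sketch reads a stream of $n$ items from a totally ordered universe and retains a few of them. Write $R(y)$ for the number of stream items that are at most $y$. Asked for rank $r$, the sketch should return an item $x$ with $R(x)$ close to $r$.

Two meanings of "close" have been studied in depth. Additive error $\varepsilon n$ costs $\Theta(1/\varepsilon)$ stored items [KLL16]. Relative error $\varepsilon r$ is achieved with $O(\varepsilon^{-1}\log^{1.5}(\varepsilon n))$ items by ReqSketch, due to Cormode, Karnin, Liberty, Thaler, and Veselý [CKL+23]. Later sketches come close to the offline bound $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ [GSWY25, DV26].

The case for relative error is usually made with a short list of tail statistics, such as a few extreme latencies. Such a list asks for much less than relative error at every rank. *What does the list itself cost?*

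The structure of ReqSketch makes this question concrete. It has one level for each scale of ranks, and each level is a buffer of $\Theta(\varepsilon^{-1}\sqrt{\log(\varepsilon n)})$ items. The later sketches reduce the average cost of a scale to nearly $1/\varepsilon$. One might therefore expect one scale to cost $1/\varepsilon$, and $q$ scales to cost $q/\varepsilon$. Both expectations are false.

**The model.** The stream consists of $n$ distinct items and is independent of the algorithm's coins. The length $n$ is known. A *comparison-based* algorithm may keep any auxiliary information, but it accesses items only by comparing those it holds, including the arriving one. It answers with an item it holds. Its *space* is the maximum number of items held. Logarithms are in base 2.

An *error profile* is a nonempty set of target ranks $r\le n/2$, each with an accuracy $\varepsilon_r\in[1/(2r),1/2]$. The value $1/(2r)$ already demands an exact answer, and the upper half of the ranks is symmetric. An algorithm *meets* the profile if, for each stream and each target $r$, it returns with probability at least $2/3$ an item $x$ with $|R(x)-r|\le\varepsilon_r r$.

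**Our result.** Let $n_i=n/2^i$. For $1\le i\le\log n$, *band* $i$ consists of the ranks in $(n_i/2,n_i]$. Let $a_i$ be the largest $1/\varepsilon_r$ among its targets. If it has none, we call it *empty* and put $a_i=0$. Nonempty bands have $2\le a_i\le 2n_i$. Define

$$
\Phi=\max\Big\{\sum_i\min\{a_i\sqrt{d_i},\;a_i^2,\;n_i\}\;:\;d_i\ge0,\ \ d_1+\dots+d_i\le i\ \text{ for all } i\Big\}.
$$

**Theorem 1.** *Every error profile is met by a one-pass comparison-based algorithm using $O(\Phi)$ memory words. Every one-pass comparison-based algorithm that meets it has space $\Omega(\Phi)$. Both constants are absolute.*

A word holds an item or an $O(\log n)$-bit number. We collect bands into *groups* $G_g=\{i:2^g\le i<2^{g+1}\}$, $g\ge0$. The following cases are derived in Appendix A.

**Corollary 1.** *The optimal space is as follows.*

1. *For one target $r$ with accuracy $\varepsilon$, it is $\Theta(\min\{\varepsilon^{-1}\sqrt{\log(n/r)},\varepsilon^{-2},r\})$.*
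2. *For any $q$ targets with accuracy $\varepsilon$, it is $O(\varepsilon^{-1}\sqrt{q\log n})$. This is tight if $\varepsilon\le1/\sqrt{\log n}$ and the targets lie in distinct bands, between $\varepsilon^{-1}\sqrt{\log n}$ and $\sqrt n$.*
3. *If $\sqrt i\le a_i\le n_i/\sqrt i$ for all nonempty bands, it is $\Theta\big(\sum_g(2^g\sum_{i\in G_g}a_i^2)^{1/2}\big)$.*
4. *If $a_1\ge a_2\ge\cdots$, it is $\Theta(\sum_i a_i)$. This gives $\Theta(1/\varepsilon)$ for additive error and $\Theta(\varepsilon^{-1}\log(\varepsilon n))$ for relative error, when $\varepsilon n\geq 2$.*

An offline summary serving all of band $i$ with accuracy $1/a_i$ needs about $a_i$ items. Part 4 thus explains why the two standard guarantees show no penalty for streaming. A penalty arises only when the tail is singled out.

**Small failure probability.** For additive error, the failure probability $\delta$ enters only through a factor $\log\log(1/\delta)$ [KLL16]. A tail quantile behaves differently.

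**Theorem 2.** *Let $\delta\le1/3$ and $\varepsilon\le1/2$, and suppose that $\log(1/\delta)\le\log(n/r)\le\min\{\varepsilon^{-2},\varepsilon r\}$. The optimal space for the single target $r$, with accuracy $\varepsilon$ and failure probability $\delta$, is*

$$\Theta\Big(\varepsilon^{-1}\sqrt{\log(n/r)\,\log(1/\delta)}\Big).$$

For $r\le\sqrt n$, this is the size of one level of ReqSketch, up to a constant factor.

**Technical overview.** For the lower bound, we keep $d$ blocks of about $r/d$ items alive below rank $r$. An algorithm of space $S$ retains at most $S/d$ items from one of them. We insert the next blocks at a random position inside that block, which leaves an uncertainty of about $r/S$ in their ranks. The blocks act as the digits of a counter. After at most $4^d$ moves, $d$ independent uncertainties are nested, and their sum has standard deviation about $r\sqrt d/S$. Hence $S=\Omega(\sqrt d/\varepsilon)$. Attacking several nearby bands at once multiplies the numbers of moves, which accounts for the constraints in $\Phi$.

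For the upper bound, we divide the universe into zones, one per scale, and let their compactors share memory. The difficulty is to share it online while losing only a constant factor. Our rule gives every zone a clock, driven by the increments of the *square root* of the preceding zone's clock. The memory granted to the zones then telescopes.

**Organization of the paper.** Section 2 describes the sketch, and Sections 3 and 4 analyze it. Section 5 proves the lower bound of Theorem 1. Section 6 proves Theorem 2. We make no attempt to optimize constants.

### 1.1 Detailed Comparison to Prior Work

**Prescribed errors.** Manku, Rajagopalan, and Lindsay [MRL99] treat one extreme quantile by sampling, which is the source of the term $a_i^2$. Cormode, Korn, Muthukrishnan, and Srivastava [CKMS05] introduced lists of *targeted quantiles*, and later gave algorithms whose space depends on the universe size [CKMS06]. The $t$-digest accepts a general error curve but has no worst-case guarantee [CMRV21]. We know of no earlier attempt to characterize the optimal space as a function of the profile.

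**Upper bounds.** Gribelyuk, Sawettamalya, Wu, and Yu [GSWY25] achieve relative error in space $\tilde O(\varepsilon^{-1}\log(\varepsilon n))$. At constant failure probability, the best bound we know is $O(\varepsilon^{-1}\log(\varepsilon n)(\log\varepsilon^{-1}+\log\log(\varepsilon n)))$, due to Domes and Veselý [DV26]. Their sketch is fully mergeable; we make no such claim for ours.

Relative-compactors handle one scale in space $\tilde O(\varepsilon^{-1}\sqrt{\log n})$, a subproblem isolated in [GSWY25] as *top quantiles*. For $q$ targets, these tools give about $\varepsilon^{-1}\min\{q\sqrt{\log n},\log n\}$. At $q=\sqrt{\log n}$ this is $\varepsilon^{-1}\log n$, while the optimum is $\varepsilon^{-1}\log^{3/4}n$.

Our sketch borrows the compaction schedule from [CKL+23]. Its resizable form and the use of ordered zones come from [GSWY25]. Geometrically shrinking buffers above a sampler come from [KLL16]. The allocation rule and the choice of parameters for a general profile are new.

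**Lower bounds.** At constant failure probability, the earlier bounds we know count the items of an offline summary, and give at most $\Omega(q/\varepsilon)$ for $q$ targets. Inserting items into the gaps of a summary is the method of Hung and Ting [HT10] and of Cormode and Veselý [CV20] against deterministic algorithms. Our adversary must work without seeing those gaps. As we recall, [GSWY25] also suggests a recursive instance as evidence that the square root is inherent for top quantiles. We know of no earlier proof.

## 2 Description of the Algorithm

The upper bound rests on the following sketch for rank queries. Its parameter $k$ trades a cost paid by every scale against a cost paid only by the scales with targets.

**Theorem 3.** *Let $1\le Q\le\log n$ be an integer, let $k=2^H\ge2$ be a power of two, and let $a_1,\dots,a_Q\in\{0\}\cup[2,\infty)$. There is a comparison-based sketch of*

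$$O\Big(kQ+\sum_{i\le Q}\min\{n_i,a_i^2/k\}\Big)$$

*words such that, whenever $a_i>0$ and $R(y)\le2n_i$, its estimate satisfies*

$$\Pr\big[|\hat R(y)-R(y)|>n_i/(2a_i)\big]\le1/8. \tag{1}$$

The sketch holds items with positive integer weights, and $\hat R(y)$ is the total weight of those that are at most $y$. When $y$ is fixed, we call these items *important*, following [CKL+23].

### 2.1 The Compactor

To *fuse* items $x<x'$ of weights $v,v'$, replace them by one item of weight $v+v'$. This item is $x$ with probability $v/(v+v')$, and $x'$ otherwise. The fusion *straddles* $y$ if $x\le y<x'$. A straddling fusion changes $\hat R(y)$ by a variable of mean zero and variance $vv'$. Other fusions do not change $\hat R(y)$.

A *compactor* is a buffer with an even section size $k'$ and a counter $\xi$, initially zero. For an integer $D\ge0$, the operation Shrink$(D)$ does nothing if the buffer has fewer than $(D+1)k'$ items. Otherwise it performs a *compaction*:

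1. Raise $\xi$ to the next multiple of $2^{-D}$ strictly above it.
2. Let $p\le D$ be the position of the last 1 after the binary point of $\xi$. If $\xi$ is an integer, put $p=0$ and call the compaction an *overflow*.
3. Keep the $pk'$ smallest items. Pair the others consecutively in sorted order, leaving the largest if their number is odd. Fuse every pair and output the results.

A compaction removes at least $k'$ items and leaves fewer than $(D+1)k'$. At most one of its fusions straddles a given $y$.

### 2.2 The Full Sketch

**Zones.** We maintain boundaries $-\infty=b_0\le b_1\le\dots\le b_Q=+\infty$. Initially all but $b_0$ equal $+\infty$, and they only decrease. *Zone* $j$ holds the stored items in $[b_{j-1},b_j)$ and serves band $i=Q+1-j$. Put

$$C_j=4n_i,\qquad B_j=k+2^{17}a_i^2/k.$$

The *capacity* $C_j$ bounds the weight of the zone. Note that $C_{j+1}=2C_j$ and $C_Q=2n$. Let $w_j$ be the largest power of two not exceeding $\max\{1,\min_{j'\ge j}C_{j'}/B_{j'}\}$. Then

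$$w_1\le\dots\le w_Q,\qquad\text{and for each } j,\ \ w_j=1\ \text{ or }\ w_j\le C_j/B_j. \tag{2}$$

An item of weight $v$ in zone $j$ is

- *heavy* if $v\ge w_j$;
- of *class* $h\in\{1,\dots,2H\}$ if $2^{-h}w_j\le v<2^{1-h}w_j$;
- *light* if $v<w_j/k^2$.

In each zone, class $h$ forms a compactor with section size $k_h=2\lceil2^{-h/2}k\rceil$. Thus $2\cdot2^{-h/2}k\le k_h\le4\cdot2^{-h/2}k$. Its output belongs to class $h-1$, or is heavy if $h=1$. Heavy items are never fused.

**Updates.** An arriving item is processed as follows.

1. Give it weight 1 and add it to its zone.
2. For $j=1,\dots,Q-1$: while zone $j$ has weight above $C_j$, lower $b_j$ to the largest item of the zone. That item is thereby *evicted* to zone $j+1$.
3. If a new round begins, recompute $D_1,\dots,D_Q$ as described below.
4. In each zone $j$, fuse pairs of light items until at most one light item remains. Then call Shrink$(D_j)$ on classes $2H,\dots,1$, in this order.

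**Space allocation.** Let $F_j(t)$ be the total weight that has entered zone $j$, by arrival or eviction, up to and including update $t$. A *step* of zone $j$ is a maximal interval of updates on which $\lfloor F_j(t)/C_j\rfloor$ is constant. A new *round* begins whenever some zone begins a step.

Each zone has a clock $s_j$, which is set to zero when its step begins. At the start of every round, put $\rho_1=2^{-Q}$ and, for $j=1,\dots,Q$, do

$$
s_j\leftarrow s_j+\rho_j,\qquad
D_j\leftarrow\text{the least even integer with }2^{-D_j}\le s_j,\qquad
\rho_{j+1}\leftarrow\frac{2^{D_j/2}\rho_j}{16}. \tag{3}
$$

### 2.3 Informal Outline of the Analysis

Only the zone containing $y$ can change the error of $y$. While $y$ lies in zone $j$, about $C_j$ important weight can enter that zone. The compaction schedule then limits the variance to $O(w_jC_j/k)$, provided that overflows are rare.

Everything that zone $j-1$ evicts during this period is important. So the period meets only a constant number of steps of zone $j-1$, in expectation. Rule (3) ensures that zone $j$ rarely overflows in such a period, however many steps of its own it makes. It also keeps $\sum_jD_j=O(Q)$.

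## 3 Analysis of the Compactor and of the Space Allocation

The first lemma is the charging property of [CKL+23, GSWY25], proved here with a potential.

**Lemma 3.1.** *Consider a period in which a compactor starts with no important item, receives $E$ important items, loses important items only by compaction, and overflows $N$ times. At most $2E/k'+2N$ of its fusions in this period straddle $y$.*

*Proof.* Let $u$ be the number of important items in the buffer. Let $P$ be $u/k'$ minus the number of ones among the first $\lfloor u/k'\rfloor$ bits after the binary point of $\xi$. Then $P\ge0$, initially $P=0$, and an important arrival raises $P$ by at most $1/k'$.

A compaction with $p\ge1$ preserves the bits before position $p$ and changes bit $p$ from 0 to 1. If $u\le pk'$, it touches no important item and does not raise $P$. Suppose that $u>pk'$, and let $z$ be the number of ones before position $p$. Before the compaction, $P\ge p-z$. After it, $u\in\{pk',pk'+1\}$, so $P\le p-z-1/2$.

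An overflow leaves $u\le1$, so it raises $P$ by at most $1/2$. Hence at most $2E/k'+N$ compactions have $p\ge1$ and $u>pk'$. Only these and the overflows can straddle $y$. ∎

For a step $\mathcal S$ of zone $j$, let $s(\mathcal S)$ be the final value of $s_j$ in it. Throughout the step, $2^{-D_j}\le s(\mathcal S)$.

**Lemma 3.2.** *At all times, $D_j\ge0$ and $\sum_jD_j\le10Q$. If an interval of updates meets $\mu$ steps of zone $j-1$, then the steps $\mathcal S$ of zone $j$ that it meets satisfy $\sum s(\mathcal S)\le2+\mu/4$. For $j=1$, this holds with $\mu=0$.*

*Proof.* Fusions conserve the weight of a zone, and weight moves only to higher zones. Thus $F_j\le n$, and there are at most $1+\sum_jn/C_j\le2^Q$ rounds. In particular, $\rho_1$ sums to at most 1 over all rounds.

Between the ends of two updates, the weight entering zone $j$ exceeds the weight it evicts by at most $C_j$. Between the first and last updates of a step of zone $j+1$, therefore, $F_j$ grows by less than $C_j+C_{j+1}=3C_j$. So a step of zone $j+1$ meets at most four steps of zone $j$.

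We show by induction on $j$ that $s_j\le1$ always. This holds for $j=1$. By the minimality of $D_j$, we have $2^{D_j/2}<2/\sqrt{s_j}$. Hence

$$\rho_{j+1}\le\frac{\rho_j}{8\sqrt{s_j}}\le\frac{\sqrt{s_j}-\sqrt{s_j-\rho_j}}{4}.$$

The right side telescopes, so $\rho_{j+1}$ sums to at most $1/4$ over a step of zone $j$. It follows that $s_{j+1}\le1$, completing the induction.

Consequently $D_j\ge0$. Moreover, $1\ge\rho_{Q+1}=2^{-5Q+\sum_jD_j/2}$, which gives $\sum_jD_j\le10Q$.

For the last claim, the first and last steps meeting the interval contribute at most 1 each. The other steps lie inside the interval, over which $\rho_j$ sums to at most $\mu/4$. For $j=1$, all steps together contribute at most 1. ∎

## 4 Analysis of the Full Sketch

Fix $y$. Let $V_j$ be the sum of $vv'$ over all fusions in zone $j$ that straddle $y$. If $w_j=1$, every item of the zone is heavy and $V_j=0$.

**Lemma 4.1.** $\mathbb E[V_j]\le2^7w_jC_j/k$.

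*Proof.* Assume $w_j>1$, so that $kw_j\le C_j$ by (2). Let $\mathcal I$ be the set of updates in which $y\in[b_{j-1},b_j)$ after the evictions. It is an interval, possibly empty, and contains all straddling fusions of zone $j$. Whether an update belongs to $\mathcal I$ is decided before its fusions. If $\mathcal I$ is nonempty, the zone has no important item before $\mathcal I$ and evicts none during $\mathcal I$.

*Important weight.* Let $M$ be the important weight entering the zone during $\mathcal I$. The important weight in the zone at the end of $\mathcal I$ is at most $C_j$. It equals $M$ plus a sum of martingale differences, one per fusion. Hence $\mathbb E[M]\le C_j$.

The same argument applies to the part of the zone formed by the heavy items and classes $1,\dots,h$, counting all weight that enters this part from outside it. Every item entering class $h$ comes from outside this part and weighs at least $2^{-h}w_j$. So the number $E_h$ of important items entering class $h$ during $\mathcal I$ satisfies

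$$\mathbb E[E_h/k_h]\le\nu_h,\qquad\text{where }\nu_h=\frac{2^hC_j}{w_jk_h}\ge\frac12.$$

*Overflows.* Suppose $j>1$. After the first update of $\mathcal I$, every item evicted from zone $j-1$ is important. Thus $F_{j-1}$ grows by at most $C_{j-1}+M$ between the first and last updates of $\mathcal I$. The number $\mu$ of steps of zone $j-1$ meeting $\mathcal I$ is at most $3+M/C_{j-1}$, so $\mathbb E[\mu]\le5$. By Lemma 3.2, the steps of zone $j$ meeting $\mathcal I$ satisfy $\mathbb E[\sum s(\mathcal S)]\le4$. This also holds for $j=1$.

Within one step, consider the total weight of the zone's items that are of class $h$ or lighter. It is at most $C_j$ after the evictions of the first update, and less than $C_j$ enters later. Each compaction of class $h$ lowers it by at least $k_h2^{-h}w_j$. So the step $\mathcal S$ has at most $2\nu_h$ such compactions, each raising $\xi$ by at most $s(\mathcal S)$. Overflows occur at distinct integer values of $\xi$. Their expected number during $\mathcal I$ is therefore at most $1+8\nu_h$.

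*The classes.* By Lemma 3.1, class $h$ has at most $2\nu_h+2(1+8\nu_h)\le22\nu_h$ straddling fusions in expectation. Each has $vv'\le4^{1-h}w_j^2$. The classes together contribute at most

$$\sum_h\frac{88\,w_jC_j}{2^hk_h}\le\frac{44\,w_jC_j}{k}\sum_{h\ge1}2^{-h/2}\le\frac{107\,w_jC_j}{k}.$$

*Light items.* Put $\tau=w_j/k^2$, and let $\Psi$ be the sum of $v(2\tau-v)$ over the important light items of the zone. It is nonnegative, and entering items raise it by at most $2\tau M$ in total. A fusion that does not straddle $y$ does not raise it. A straddling fusion with important weight $v$ replaces the term $v(2\tau-v)$ by one of expectation at most $v(2\tau-v-v')$, so it lowers $\Psi$ by at least $vv'$ in expectation. Light items thus contribute at most $2\tau C_j\le w_jC_j/k$. ∎

*Proof of Theorem 3.* Let zone $J$ serve band $i$, and suppose $R(y)\le2n_i=C_J/2$. Let $\Delta$ be the total change in $\hat R(y)$ caused by fusions in zones $1,\dots,J$. If $w_J=1$, then $\Delta=0$. Otherwise, orthogonality of martingale differences, Lemma 4.1, and (2) give

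$$\mathbb E[\Delta^2]=\sum_{j\le J}\mathbb E[V_j]\le\frac{2^8w_JC_J}{k}\le\frac{C_J^2}{2^9a_i^2}.$$

By Chebyshev's inequality, with probability at least $7/8$ we have $|\Delta|\le C_J/(8a_i)=n_i/(2a_i)$.

Suppose that $b_J$ ever drops to $y$ or below. At the first such moment, zone $J$ has important weight above $C_J$. All earlier straddling fusions took place in zones $1,\dots,J$, and no later one does. Thus $\Delta>C_J-R(y)\ge C_J/2$. On the event above this cannot happen, so $\hat R(y)-R(y)=\Delta$. This proves (1).

After each update, zone $j$ holds at most one light item, at most $(D_j+1)\sum_hk_h\le10k(D_j+1)$ items in classes, and at most $C_j/w_j$ heavy items. The first two kinds total $O(kQ)$ by Lemma 3.2. For the third,

$$
\frac{C_j}{w_j}\le2\min\Big\{C_j,\max_{j'\ge j}2^{j-j'}B_{j'}\Big\}\le2\sum_{j'\ge j}2^{j-j'}\min\{C_{j'},B_{j'}\}.
$$

Summing over $j$ gives the stated bound. The boundaries, clocks, and counters take $O(kQ)$ further words. Indeed, each $\rho_j$ is a power of two that is at least $2^{-5Q}$, and only the fractional part of each $\xi$ need be stored. ∎

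*Proof of the upper bound in Theorem 1.* We build a separate structure for each group $G_g$ containing a nonempty band. Choose $\kappa=\kappa_g>0$ such that

$$2^g\kappa=\sum_{i\in G_g}t_i,\qquad\text{where }t_i=\min\{n_i,\,a_i^2,\,a_i^2/\kappa\}.$$

Such a value exists because the right side is continuous, positive, bounded, and nonincreasing in $\kappa$.

If $\kappa\ge1$, use Theorem 3 with $k\in(\kappa,2\kappa]$, with $Q$ the last nonempty band of $G_g$, and with $a_i$ replaced by zero outside $G_g$. This takes $O(2^g\kappa)$ words.

If $\kappa<1$, treat each nonempty band $i\in G_g$ by sampling. Retain each item independently with probability $p$, the least power of two that is at least $\min\{1,64a_i^2/n_i\}$, and give it weight $1/p$. The full sample satisfies (1) by Chebyshev's inequality. We store only its $\lceil pn_i\rceil=O(t_i)$ smallest items, which suffices for the query rule below. Again the group takes $O(2^g\kappa)$ words.

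For a target $r$ in band $i$, return the smallest stored item $x$ with $\hat R(x)\ge r$. Let $y^-$ and $y^+$ have ranks $r-\lfloor\varepsilon_rr\rfloor-1$ and $r+\lfloor\varepsilon_rr\rfloor$, where rank zero means $-\infty$. The answer is valid if

$$\hat R(y^-)<r\le\hat R(y^+). \tag{4}$$

Estimates are integers, so violating either inequality requires an error above $\varepsilon_rr>n_i/(2a_i)$. By (1), the failure probability is at most $1/4$.

It remains to compare the space with $\Phi$. For $i\in G_g$, put $d_i=t_i/(2\kappa_g)$, and put $d_i=0$ in groups without targets. These values sum to at most $2^{g-1}$ on $G_g$, so they are feasible. Since $t_i\le a_i^2/\kappa_g$, we have $a_i\sqrt{d_i}\ge t_i/\sqrt2$. Therefore $\sum_g2^g\kappa_g=\sum_it_i\le\sqrt2\,\Phi$. ∎

## 5 The Lower Bound

### 5.1 The Hard Distribution

Fix an algorithm of space $S$. Let $I$ be a nonempty set of nonempty bands, all in groups $G_g$ with $g$ of the same parity. Suppose that integers $e_i\ge1$ and reals $\sigma_i\ge1$, for $i\in I$, satisfy

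$$
n_i\ge64e_i,\qquad\sum_{i\in I\cap G_g}(e_i-1)\le2^{g-2}\ \text{ for all }g,\qquad S\le\sum_{i\in I}e_i\sigma_i. \tag{5}
$$

Put

$$m_i=\Big\lfloor\frac{n_i}{64e_i}\Big\rfloor,\qquad\ell_i=\frac{m_i}{8\sigma_i}\ge\frac{n_i}{1024\,e_i\sigma_i}.$$

Items are rationals; only their order matters. Each group receives an open interval, its *region*, and groups with larger $g$ receive lower regions. A group has $e_i$ *slots* for each of its bands $i\in I$. Its slots are ordered so that bands with larger $i$ come first. A slot of band $i$ has a counter, initially zero, and a *live block* of $m_i$ items. Every block is streamed in increasing order.

The stream begins with the initial live blocks. In each region, they lie one above another in slot order. The stream continues with *splits*. To split a slot $s$ of band $i$ with live block $X$, do the following.

1. Draw $U_X$ uniformly from $\{1,\dots,m_i\}$, independently of everything else. Take an interval free of stream items immediately above the $U_X$-th item of $X$.
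2. Increment the counter of $s$. Reset the counters of all later slots of its group to zero.
3. If the counters of band $i$ now sum to $e_i$, the split is *final*. Fill the stream to length $n$ with one block $Y$ inside the interval.
4. Otherwise, stream new live blocks for $s$ and all later slots of its group. Place them inside the interval, one above another in slot order.

The blocks created by the split are the *children* of $X$.

We choose the sequence of slots deterministically, by induction. Given the earlier choices, consider the expected number of held items in each live block. The expectation is over both the algorithm's coins and the earlier variables $U_X$. These numbers sum to at most $S$. By (5), some slot, of some band $i$, has expectation at most $\sigma_i$. We split that slot.

The resulting distribution depends on the algorithm but not on its coins. The arrival times of all blocks, and their ancestry, are fixed.

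### 5.2 Properties of the Distribution

**Lemma 5.1.** *A final split occurs after at most $n/16$ items. If it occurs in band $i$, then $Y$ has exactly $e_i$ ancestors from that band. The number of items smaller than $Y$ is*

$$Z=z_0+\sum_{X\text{ ancestor of }Y}U_X<n_i/4,$$

*where $z_0$ is a constant. Every valid answer for a target in band $i$ belongs to $Y$.*

*Proof.* Each split raises the counter vector of its group lexicographically. Before the final split, the counters of each band $i$ sum to at most $e_i-1$, which allows $\binom{2e_i-1}{e_i}\le4^{e_i-1}$ possibilities. By (5), group $g$ therefore receives at most $2^{2^{g-1}}$ batches of blocks, including the initial batch. A batch has at most $\sum_{i\ge2^g}n_i/64\le2^{-2^g}n/32$ items. So group $g$ contributes at most $2^{-2^{g-1}}n/32$ items before $Y$. These bounds sum to at most $n/16$.

Induction on the splits shows the following about the live block of any slot $s$.

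- Its items are consecutive in the sorted order of the stream so far.
- For each slot $s'\le s$ of its group, the number of its ancestors from $s'$ equals the counter of $s'$. It has no other ancestors.
- The smaller items in its region are the live blocks of earlier slots, together with the first $U_X$ items of each ancestor $X$.

Indeed, a split preserves these statements for earlier slots. Each new block inherits the ancestors of the split block and gains that block as one more.

The block $Y$ takes the place of a new live block, so the same description applies to it. This gives the number of ancestors and the formula for $Z$.

Let $i\in G_g$. Lower regions belong to groups $g'\ge g+2$, and together hold at most $2^{-2^{g+1}}n/16\le n_i/32$ items. The region of $Y$ contributes at most $\sum_{i'\in I,\,i'\ge i}2e_{i'}m_{i'}\le n_i/16$ to $Z$. Hence $Z<n_i/4$. Finally, $|Y|\ge15n/16$, and valid answers have ranks in $(n_i/4,3n/4]$. ∎

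For a split block $X$, let $P_X$ be the set of positions within $X$ of the items held just before its split. Partition $\{1,\dots,|X|\}$ according to the value of $P_X\cap[1,u]$ at each point $u$. This gives at most $|P_X|+1$ intervals. Let $J_X$ be the one containing $U_X$. The *view* consists of the algorithm's coins and all the intervals $J_X$.

**Lemma 5.2.** *The view determines the arrival time of the item returned for any query. Given the view, the variables $U_X$ are independent and uniform on the intervals $J_X$. With probability at least $3/4$, the $e_i$ ancestors of $Y$ from the final band $i$ satisfy*

$$\sum_X1/|J_X|\le e_i/\ell_i. \tag{6}$$

*Proof.* Identify items by their arrival times. The order of two items depends on the variables $U_X$ only when one belongs to an ancestor $X$ of the other's block. In that case, the $u$-th item of $X$ is the smaller exactly when $u\le U_X$. Such a comparison can be made only after $X$ is split, so it requires $u\in P_X$. Its outcome is then determined by $J_X$.

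Fix the coins and replace each $U_X$ by any element of $J_X$. By induction over the execution, the algorithm makes the same comparisons, sees the same outcomes, and holds the same items. The values of $(U_X)_X$ yielding this view are therefore exactly $\prod_XJ_X$. This proves the first two claims.

Since $U_X$ is independent of $P_X$, the choice of slots gives, for a split block of band $i$,

$$\mathbb E\big[1/|J_X|\big]\le\frac{\mathbb E|P_X|+1}{m_i}\le\frac{2\sigma_i}{m_i}=\frac1{4\ell_i}.$$

Markov's inequality yields (6). ∎

A sum of independent uniform variables on integer intervals has a symmetric, log-concave distribution. We use the following consequence of the bound $\max_z\Pr[W=z]\le2/\sqrt{1+4\operatorname{Var}W}$ for integer-valued log-concave $W$ [BMM22, Theorem 1.1].

**Fact 5.3.** *If $W$ is a nonconstant sum of independent uniform variables on integer intervals, then $\Pr[W=z]\le1/\sqrt{\operatorname{Var}W}$ for every $z$.*

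### 5.3 Proof of the Lower Bound in Theorem 1

Suppose the algorithm meets the profile. Targets whose bands are at least three apart have disjoint sets of valid answers. For each target, the algorithm holds a valid answer with probability at least $2/3$. Hence there are at most $9S/2$ nonempty bands.

Take a maximizer $(d_i)$ for $\Phi$. By lowering its entries, we may assume that $a_i\sqrt{d_i}\le\min\{a_i^2,n_i\}$, so that $\Phi=\sum_ia_i\sqrt{d_i}$. Put $A=2^{17}$. The bands with $a_i<A$ contribute at most $9A^2S/2$.

If there are other bands, let $I$ consist of those in even groups or those in odd groups, choosing a nonempty set that carries at least half of their contribution. For $i\in I$, put

$$e_i=1+\lfloor d_i/A^2\rfloor,\qquad\sigma_i=\frac{2a_i}{A\sqrt{e_i}}.$$

From $\sqrt{e_i}\le1+\sqrt{d_i}/A$ we obtain $\sqrt{e_i}\le2a_i/A$ and $a_i\sqrt{e_i}\le3n_i$. Thus $\sigma_i\ge1$ and $e_i\le e_i\sigma_i\le6n_i/A$. Also $\sum_{i\in G_g}d_i<2^{g+1}$. So the first two conditions of (5) hold, and

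$$\ell_i\ge\frac{64\,n_i}{a_i\sqrt{e_i}}\ge2.$$

Suppose that the third condition holds too. Run the construction, let $i$ be the final band, and query a target $r$ in it with $\varepsilon_r=1/a_i$. Fix a view satisfying (6). By the power mean inequality, the ancestors in (6) have $\sum_X|J_X|^2\ge e_i\ell_i^2$. Conditionally on the view,

$$\operatorname{Var}Z\ge\frac{e_i(\ell_i^2-1)}{12}\ge\frac{e_i\ell_i^2}{16}\ge\Big(\frac{16n_i}{a_i}\Big)^2.$$

A valid answer must be the $u$-th item of $Y$ for some $u$. The view determines $u$, and that item has rank $Z+u$. At most $2\varepsilon_rr+1\le4n_i/a_i$ values of $Z$ make it valid. By Fact 5.3, the conditional probability of success is at most $1/4$. The overall probability of success is then at most $1/2$, a contradiction.

It follows that

$$S>\sum_{i\in I}e_i\sigma_i\ge\frac2{A^2}\sum_{i\in I}a_i\sqrt{d_i},$$

and hence $\Phi=O(S)$. ∎

## 6 Analysis with Small Failure Probability

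We prove Theorem 2. Write $\lambda=\log(n/r)$, $\Lambda=\log(1/\delta)$, and $K=\varepsilon^{-1}\sqrt{\lambda\Lambda}$. The hypotheses give $K\le r$ and $K/\lambda\ge\sqrt\Lambda\ge1$.

*Proof of the lower bound.* Put $c=2^{-23}$. If $\Lambda<c^{-2}$, the claim follows from Corollary 1(1). Otherwise, suppose that $S\le cK$. Let $i$ be the band of $r$, so that $i\le\lambda<i+1$. Run the construction of Section 5 with $I=\{i\}$, $e=\lceil i/8\rceil$, and $\sigma=cK/e$.

We have $\lambda/16\le e\le\lambda$, so $\sigma\ge c\sqrt\Lambda\ge1$. Also $n_i\ge\lambda/\varepsilon\ge\lambda^{3/2}\ge64e$ and $e-1\le i/8$. Thus (5) holds, and $\ell\ge2^{13}r/K\ge2^{13}$.

Fix a view satisfying (6). At least $e/2$ ancestors of $Y$ have $|J_X|\ge\ell/2$. Put $t=\lfloor\Lambda/32\rfloor\le e/2$. Partition the ancestors into $t$ sets, each with at least $e/(4t)$ of these long intervals. The sum of $U_X$ over one set has standard deviation at least

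$$\theta=\frac{\ell}{16}\sqrt{e/t}\ge4.$$

By Fact 5.3, this sum is within $\theta/8$ of its mean with probability at most $(\theta/4+1)/\theta\le1/2$. By symmetry, it exceeds its mean by $\theta/8$ with probability at least $1/4$. The sets are independent, so with probability at least $4^{-t}$, the variable $Z$ exceeds its mean by at least

$$\frac{t\theta}8=\frac{\ell\sqrt{et}}{128}\ge\frac{2^{13}r}{K}\cdot\frac{\sqrt{\lambda\Lambda}}{128\cdot32}=2\varepsilon r.$$

The same holds below the mean. The values of $Z$ for which the answer is valid lie in an interval of length $2\varepsilon r$, which misses one of these two tails. The algorithm therefore fails with probability at least $\frac34\cdot4^{-t}>\delta$. ∎

*Proof of the upper bound.* We use a truncated version of ReqSketch whose section sizes shrink toward the lower levels. Let $c_1$ be a large constant, and let $c_2$ be large in terms of $c_1$.

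Sample the stream at rate $p=\min\{1,c_1\varepsilon^{-2}\Lambda/r\}$, giving sampled items weight 1, and put $r'=pr$. Take $y^\pm$ as in (4). By Chernoff bounds, with probability at least $1-\delta/2$, at most $2pn$ items are sampled and the sampled ranks of $y^\pm$ are within $\varepsilon r'/8$ of $pR(y^\pm)$. We stop if the sample is larger, and we condition on a sample with these properties.

Put $k=K/\lambda$, and let $L\ge0$ be the largest integer with $2^L\le r'/K$. Since $kK=\varepsilon^{-2}\Lambda$, we have $2^L\le c_1k$. Pass the sample through a chain of compactors at levels $h=0,\dots,L-1$, with

$$k_h=2\big\lceil c_2k\,2^{-(L-h)/2}\big\rceil,\qquad D_h=\Big\lceil\log\Big(2+\frac{2pn}{2^hk_h}\Big)\Big\rceil=O(\lambda+L-h).$$

Level $h$ calls Shrink$(D_h)$ after each arrival. It makes fewer than $2^{D_h}$ compactions, so it never overflows. For large $c_2$, the argument of each ceiling in $k_h$ is at least 1, and $\sum_h2/k_h\le1/2$.

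Level $L$ keeps only the $\lceil r'/2^L\rceil=O(K)$ smallest items it receives. We return the smallest item of weighted rank at least $r'$. The truncation at level $L$ does not affect this answer, so we ignore it in the analysis. The space is $O(K)+\sum_h(D_h+1)k_h=O(K)$.

Fix $y\in\{y^-,y^+\}$, and let $E_h$ count the important items entering level $h$. By Lemma 3.1, that level has at most $2E_h/k_h$ straddling fusions. Thus $E_{h+1}\le(1+2/k_h)E_h/2$, and so $E_h\le2^{1-h}E_0\le2^{2-h}r'$ for every outcome of the coins.

Each straddling fusion at level $h$ changes the estimate by $\pm2^h$ with a fresh fair sign. The squares of these changes always sum to at most

$$\sum_h4^h\cdot\frac{2E_h}{k_h}=O\Big(\frac{2^Lr'}{c_2k}\Big)=O\Big(\frac{\varepsilon^2r'^2}{c_2\Lambda}\Big).$$

By Azuma's inequality, the error exceeds $\varepsilon r'/8$ with probability at most $\delta/4$. Finally, $\varepsilon r\ge1$ gives $pR(y^-)\le r'-\varepsilon r'$ and $pR(y^+)\ge r'+\varepsilon r'/2$. With probability at least $1-\delta$, therefore, $\hat R(y^-)<r'\le\hat R(y^+)$, and the answer is valid. ∎

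## 7 Discussion and Open Problems

The space needed for an error profile depends only on the most demanding target in each band. One scale can be forced to use a full ReqSketch buffer, but a stream of length $n$ cannot force this on many scales at once. The program $\Phi$ measures how far these demands can be combined.

Three questions remain. First, Theorem 2 covers one target and $\delta\ge r/n$; we do not know the answer for all profiles and all $\delta$. Second, our lower bounds apply to mergeable comparison-based sketches, but we have not shown that such sketches attain $\Phi$. Third, it is open whether the square-root penalty persists for algorithms that may inspect the bits of the items.

## Appendix A: Proof of Corollary 1

1. For the only nonempty band $i$, take $d_i=i$. Here $i=\Theta(\log(n/r))$ and $n_i=\Theta(r)$.

2. The upper bound follows from the Cauchy–Schwarz inequality and $\sum_id_i\le\log n$. For the lower bound, the first nonempty band has index $i_0=\Omega(\log n)$. Put $d_i=i_0/q$ on the $q$ nonempty bands. This is feasible, and the hypotheses make $a_i\sqrt{d_i}$ the smallest of the three terms.

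3. Since $d_i\le i$, the term $a_i\sqrt{d_i}$ is always the smallest. For the upper bound, apply the Cauchy–Schwarz inequality in each group, where $\sum_{i\in G_g}d_i<2^{g+1}$. For the lower bound, take $d_i$ proportional to $a_i^2$ in each group, with sum $2^{g-1}$.

4. Taking all $d_i=1$ gives $\Phi\ge\sum_ia_i/2$. Conversely, summation by parts gives $\sum_ia_id_i\le\sum_ia_i$ for every feasible $(d_i)$. Since $\sqrt{d_i}\le(1+d_i)/2$, we get $\Phi\le\sum_ia_i$. For additive error, $a_i=\Theta(2^{-i}/\varepsilon)$ on the bands that need targets. For relative error, $a_i=\Theta(\min\{1/\varepsilon,n_i\})$. ∎
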